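# Faster Translational Containment and Minimal Enclosure of Many Connected Polygons using Planar Separators and Dominance Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact translational *containment*. The input is $k$ polygons with connected interiors and at most $m$ vertices each, and a polygonal container with $n$ vertices. The task is to find one nonoverlapping placement or report that none exists. The shapes may be nonconvex and may have holes. For constant $k$ and $m\le n$, the best earlier bound known to us is $O((mn)^{2k}\log mn)$, due to Milenkovic and Daniels. We give a deterministic real-RAM algorithm with running time $(m^2n)^{k+O(\sqrt k)}$ in this setting. For arbitrary $k,m,n$, with $N=n+km$, it takes time

$$2^{O(k)}\,(km^2N)^k\,N^{O(\sqrt k)}.$$

This is smaller than their bound by a factor $N^{k-o(k)}$ as $k$ grows, uniformly in $m$ and $n$.

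That gain requires large $k$. For constant $m$ and every constant $k\ge2$, a second algorithm lowers $O(n^{2k}\log n)$ to $n^{k+1}\log^{O(1)}n$. For constant $k$, we also find a minimum area axis-parallel enclosing rectangle in time $m^{3k+O(\sqrt k)}$, compared with the earlier $O(m^{4k-4}\log m)$.

## 1 Introduction.

Parts cut from cloth or other directional stock must keep prescribed orientations, so a layout is a choice of translations. Two questions arise: whether the parts fit in a given piece of stock, and how small the stock can be. These are the *containment* and *minimal enclosure* problems.

A layout of $k$ parts has $2k$ degrees of freedom. The known worst case bounds come from counting the ways to pin it down with $2k$ contacts. The set of layouts can have $\Omega((mn)^{2k})$ components [13], so this count cannot be avoided if one layout from every component is wanted. This paper shows that, for large $k$, finding a single layout or proving infeasibility is much cheaper.

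### 1.1 New Containment Algorithm.

The main algorithm has three steps.

**Separation:** guess a curve that divides the parts into two halves, which then interact through only $O(\sqrt k)$ real variables.

**Projection:** for each half, describe the feasible values of these variables as a union of polytopes.

**Matching:** find two intersecting polytopes, one from each half, without examining every pair.

For constant $k$, the results are as follows.

| Problem | Earlier bound [13, 15] | New bound |
|---|---|---|
| Containment, $m\le n$ (Theorem 5.1) | $O((mn)^{2k}\log mn)$ | $(m^2n)^{k+O(\sqrt k)}$ |
| The same, with $O(1)$ edge directions (Corollary 5.2) | $O((mn)^{2k}\log mn)$ | $(mn)^{k+O(\sqrt k)}$ |
| Containment, constant $m$, $k\ge2$ (Theorem 5.3) | $O(n^{2k}\log n)$ | $n^{k+1}\log^{O(1)}n$ |
| Minimum area axis-parallel rectangle (Theorem 5.4) | $O(m^{4k-4}\log m)$ | $m^{3k+O(\sqrt k)}$ |

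Throughout, the parts have connected interiors and the algorithms return one solution. The constant in $O(\sqrt k)$ is large and the memory use is exponential in $k$. We make no claim of practical speed.

### 1.2 Lower Bounds.

A short reduction, in the style of the comb constructions of Barequet and Har-Peled [4], indicates that the exponent must remain linear in $k$. In $k$-SUM one is given sets $D_1,\dots,D_k$ of $\mu$ integers each and seeks $a_i\in D_i$ with sum zero. Let $W=1+k\max|a|$, the maximum taken over all input numbers. Define teeth

$$T_i=\Big[0,\frac{i+1}{k+2}\Big]\times\Big[0,\frac1{i+2}\Big],\qquad 0\le i\le k.$$

No tooth fits in a translate of a different tooth. Part $i$ is the bar $[-4W,4W]\times[0,1]$ with $T_i+(0,1)$ attached and the notches $T_{i-1}+(a,0)$, $a\in D_i$, removed. The container is $[-5W,5W]\times[0,k]$ with $T_k+(0,k)$ attached and $T_0$ removed.

In any layout the horizontal shifts satisfy $|x_i|\le W$. The line $x=5W/2$ therefore meets every bar in a unit segment, and the bars fill $k$ layers. The teeth force the order $1,\dots,k$ and the equations $x_i+a_i=x_{i-1}$ for some $a_i\in D_i$, with $x_0=x_k=0$. Conversely, a zero sum gives a layout through these equations.

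Pătraşcu and Williams [16] show that $k$-SUM on $O(k\log\mu)$-bit integers has no $\mu^{o(k)}$-time algorithm unless 3-SAT on $v$ variables is solvable in time $2^{o(v)}$. The same condition therefore excludes time $(m+n)^{o(k)}$ for containment with rational coordinates on a word RAM.

### 1.3 Notation and Definitions.

#### 1.3.1 Input and Model.

A *part* $P_i$ is the closure of a bounded connected open set. Its boundary consists of disjoint simple polygonal curves with at most $m$ vertices in total. The container $C$ is a bounded polygonal region, equal to the closure of its interior, with $n$ vertices. It may have holes and several components. A placement $t=(t_1,\dots,t_k)$ is *valid* if the sets $P_i+t_i$ lie in $C$ and have disjoint interiors. We write $t_A$ for $(t_i)_{i\in A}$. No general position is assumed.

Arithmetic operations and comparisons on reals have unit cost. We set $N=n+km$ and write $O^*(f)$ for $f\cdot2^{O(k)}N^{O(\sqrt k)}$, with absolute hidden constants.

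#### 1.3.2 Constraints.

Choose coordinates in which no edge of a part is vertical. Fix a triangle $F\supset C$ with no vertical edge, the *frame*. Use horizontal segments to cut each part into $O(m)$ trapezoids, and the closure of $F\setminus C$ into $O(n)$ trapezoids. Triangles count as trapezoids. Fix one pair of opposite normal vectors for each direction.

Convex polygons $T+t$ and $T'+t'$ have disjoint interiors if and only if

$$\nu\cdot(t'-t)+\min_{q\in T'}\nu\cdot q-\max_{p\in T}\nu\cdot p\ \ge 0$$

for some normal $\nu$ of an edge of $T$ or $T'$. Validity is thus expressed, using only "and" and "or", by inequalities $u\ge0$ with $u$ affine. We call these functions *constraints*. The *linear part* of $u$ is $u$ without its constant term.

- Two parts are kept from overlapping by $O(m^2)$ constraints, which have only $O(m)$ different linear parts.
- A part is kept inside $F$ and off the trapezoids outside $C$ by $O(mn)$ *container constraints*, which have only $O(m+n)$ different linear parts.

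#### 1.3.3 Faces.

Let $H$ be a finite set of affine functions on $\mathbf R^p$. A *face* of $H$ is a nonempty set obtained by prescribing the sign ($+$, $0$ or $-$) of every member. Faces are convex and relatively open. Hence the lexicographically smallest point of a nonempty compact union of faces is itself a face. It is the common zero of $p$ members of $H$ with independent linear parts.

### 1.4 Related Work.

Avnaim and Boissonnat [3] place two nonconvex parts in $O(m^4n^4\log mn)$ time. Milenkovic [14] gives exact algorithms for general $k$, and faster ones for convex parts. The closest work is that of Milenkovic and Daniels [15], whose Theorem 5.1 gives the bound

$$O\!\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-5)!}\log kmn\right).\tag{1}$$

Their algorithm can also produce a solution in every component. The companion paper [13] contains the component lower bound and the $O(m^{4k-4}\log m)$ bound for rectangles. We know of no later reduction of the exponent in (1) for general polygons. A recent approximation scheme for bin packing [8] still uses contact enumeration as its exact subroutine.

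Künnemann and Nusser [11] and Abrahamsen *et al.* [1] study the fine-grained complexity of placing one polygon. Browne *et al.* [6] pack unit squares exactly in a container of diameter $\Delta$ in time $2^{O(\Delta^2\log\Delta)}n\log n$. Marx and Pilipczuk [17] select $k$ disjoint simple polygons from a finite list $\mathcal D$ of already positioned ones in $|\mathcal D|^{O(\sqrt k)}$ times polynomial time. In containment, the position of a part can depend on all $2k$ contacts, so the natural list of positions is already as long as (1).

### 1.5 Contributions of New Algorithm.

Several of our tools are known. Guessing a balanced separating curve appears in [2, 17] and rests on planar separators [12]. Combining two enumerated halves is the idea of Horowitz and Sahni [10]. Our polytopes are those of vertical decomposition [7]; for their description by $2d$ hyperplanes in dimension $d$, see Ezra *et al.* [9]. The dominance search is Bentley's [5].

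We add three things. The first is a separating curve that moves affinely with the parts, so that positions need not be discretized. The second is a grouping of the projected polytopes by their facet normals, which exploits the small number of linear parts. The third is a count showing that only about half of the constraints defining such a polytope can be container constraints.

### 1.6 Outline.

Sections 2, 3 and 4 treat separation, projection and matching. Section 5 proves the running time bounds and extends the method to minimal enclosure.

## 2 Separation.

This section reduces containment to $O^*(1)$ problems, each consisting of two halves with a small interface. The container acts on each part separately, so the separating curve can ignore it.

### 2.1 Plans.

We use the following form of the planar separator theorem [12]. There is a constant $c_0$ with this property: the nodes of any planar graph with $v$ nodes and nonnegative node weights can be partitioned into $G_A,Z,G_B$ so that $|Z|\le c_0\sqrt v$, no edge joins $G_A$ to $G_B$, and each of $G_A,G_B$ has at most half the total weight.

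For each part, fix a generic nonvertical direction. From the extreme vertex of every hole in that direction, cut a slit in that direction until it reaches the boundary. Walking along the boundary and both sides of every slit traces a closed curve $\Gamma_i\subset P_i$, the *contour*. It has $O(m)$ edges, none vertical. Its winding number is $1$ on $P_i\setminus\Gamma_i$ and $0$ outside $P_i$. Moving its vertices slightly inward gives a simple polygon in the interior of $P_i$.

Fix a point $o_i\in P_i\setminus\Gamma_i$. Let $\Gamma_0$ be the boundary of the frame and $t_0=0$. Fix a base vertex on every contour.

A *plan* consists of:

- a partition of $\{1,\dots,k\}$ into $A,S,B$ with $|A|,|B|\le k/2$ and $|S|\le8c_0\sqrt k$;
- a list $\Phi$ of at most $8c_0\sqrt k$ pairs of edges of the contours $\Gamma_i$, $i\in S\cup\{0\}$, in which each contour is used an even number of times.

There are $3^k(km)^{O(\sqrt k)}=O^*(1)$ plans.

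Give each $\phi\in\Phi$ a real variable $\xi_\phi$. The *interface* is $z=(t_S,\xi)\in\mathbf R^d$, where $d=2|S|+|\Phi|=O(\sqrt k)$. Suppose $\phi$ pairs an edge $e$ of $\Gamma_i$ with an edge $e'$ of $\Gamma_j$. Its *fence* is the vertical segment at abscissa $\xi_\phi$ between the lines of $e+t_i$ and $e'+t_j$. The ends of a fence are affine functions of $z$, and they may coincide.

When the ends lie on the two edges, extend the fence to a path. Follow $\Gamma_i+t_i$ from its base vertex to the first end, cross the fence, and follow $\Gamma_j+t_j$ backward to its base vertex. By the evenness condition these paths, some of them reversed, join into closed curves. Call the collection $\gamma(z)$. A point off $\gamma(z)$ is *odd* or *even* according to the parity of its total winding number.

Let $X_A$ be the set of pairs $(t_A,z)$ such that:

(a) the parts in $A\cup S$ are validly placed;

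(b) the ends of every fence lie on their edges;

(c) no fence meets the interior of a part in $A$;

(d) every point $o_i+t_i$, $i\in A$, is odd.

Conditions (a)–(c) keep $\gamma(z)$ off the interiors of the parts in $A$, so (d) is meaningful. Define $X_B$ in the same way, with "even" in (d).

**Lemma 2.1** *The set $X_A$ is a compact union of faces of a set $H_A$ of constraints, each involving at most two parts of $A$. The set $H_A$ consists of $O(kmN)$ container constraints with $O(kN)$ linear parts, and $O(k^2m^2)$ other constraints with $O(k^2m)$ linear parts. Membership in $X_A$ can be tested in time $N^{O(1)}$. The same holds for $B$.*

**Proof:** Section 1.3.2 expresses (a). Condition (b) takes four inequalities per fence.

Under (a) and (b), the ends of a fence lie outside the interior of $P_i+t_i$ for $i\in A$. A fence that meets this interior therefore does so in positive length. It then meets the interior of a trapezoid $T+t_i$ of the part, since these trapezoids have no vertical edges. It misses the interior of $T+t_i$ if and only if, for some $\nu$ among $\pm(1,0)$ and the edge normals of $T$, both ends $p$ satisfy

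$$\nu\cdot(p-t_i)\ge\max_{q\in T}\nu\cdot q.$$

This adds $O(km|\Phi|)=O(k^2m)$ constraints.

The set $Y$ defined by (a)–(c) is thus a closed, bounded union of faces of $H_A$. On $Y$, the curves $\gamma(z)$ move continuously and avoid each $o_i+t_i$, $i\in A$. The parities are therefore locally constant, and $X_A$ is both closed and open in $Y$. Since faces are connected, $X_A$ is a compact union of faces. All four conditions can be checked directly in polynomial time. ■

### 2.2 Correctness.

**Lemma 2.2** *If $(t_A,z)\in X_A$ and $(t_B,z)\in X_B$, then $(t_A,t_S,t_B)$ is valid.*

**Proof:** Only overlaps between $A$ and $B$ remain to be excluded. The interior of a part is connected, and for parts in $A\cup B$ it avoids $\gamma(z)$. So all interior points of parts in $A$ are odd, and all interior points of parts in $B$ are even. ■

**Lemma 2.3** *For every valid placement $t$ there are a plan and an interface $z=(t_S,\xi)$ with $(t_A,z)\in X_A$ and $(t_B,z)\in X_B$.*

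**Proof:** We separate slightly shrunken parts and then pass to a limit.

**I. Shrinking.** For small $\epsilon>0$, move each vertex of $\Gamma_i+t_i$ by at most $\epsilon$ to obtain a simple polygon $P_i^\epsilon$ in the interior of $P_i+t_i$. These polygons are disjoint and lie in the interior of $F$. Choose them so that all vertices, including those of $F$, have different abscissae.

**II. Walls and rooms.** From every vertex, draw the maximal upward and downward segments, where they exist, in the free space between the polygons and the frame. These *walls* divide the free space into trapezoidal *rooms*, each bounded by at most four walls.

Contract each polygon, and the exterior of the frame, to a point of the sphere. The walls become the edges of a plane multigraph on $k+1$ vertices. It is connected because all rooms are discs. The *degree* of a room is the length of its boundary walk in this multigraph.

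As long as some wall separates two different rooms whose degrees sum to at most six, delete it. The multigraph stays connected and all room degrees stay at most four. Suppose $\rho$ rooms remain. If $\rho\ge2$, every room borders a different room and so has degree at least three. Euler's formula gives $k-1+\rho$ walls, so $3\rho\le2(k-1+\rho)$. In all cases $\rho\le2k$.

**III. The separator.** Form a graph whose nodes are the parts and the rooms. Join each room to the parts on its boundary walk and to the rooms across its walls. This graph is planar and has at most $3k$ nodes. Give the parts weight one and the rooms weight zero. Take a partition $G_A,Z,G_B$ as in Section 2.1, so that $|Z|\le2c_0\sqrt k$.

Let $S$ consist of the parts in $Z$ and the parts adjacent to a room in $Z$. Let $A$ and $B$ be the remaining parts in $G_A$ and $G_B$. Then $|S|\le4|Z|$ and $|A|,|B|\le k/2$. Every room adjacent to a part in $A$ is in $G_A$, and every room adjacent to a part in $B$ is in $G_B$.

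Select the walls that have a room of $G_A$ on exactly one side. The room on the other side is in $Z$. Hence at most $4|Z|$ walls are selected, and their ends lie on parts in $S$ or on the frame. Around any vertex of the multigraph, membership of the rooms in $G_A$ changes an even number of times. For each selected wall, record a contour edge corresponding to each end. This gives a list $\Phi$ and so a plan. The abscissae of the walls give a vector $\xi^\epsilon$.

**IV. Parity.** Let $R$ be the union of the closed rooms of $G_A$ and the polygons $P_i^\epsilon$, $i\in A$. Its boundary modulo 2 consists of the selected walls and of arcs on the frame and on the polygons of $S$. Build $\gamma^\epsilon$ like $\gamma$, using the shrunken contours. It consists of the same walls and of arcs on the same curves.

Thus $\gamma^\epsilon+\partial R$ is a cycle modulo 2 supported on disjoint simple closed curves, and so it is a sum of some of them. For small $\epsilon$, each point $o_i+t_i$ with $i\in A\cup B$ is interior to $P_i^\epsilon$. It is therefore inside the frame and outside all polygons of $S$. Its parity with respect to $\gamma^\epsilon$ equals its indicator of membership in $R$, up to a constant independent of $i$. After exchanging the names $A$ and $B$ if necessary, these points are odd for $A$ and even for $B$.

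**V. The limit.** There are finitely many plans and $\xi^\epsilon$ is bounded. Take a sequence $\epsilon\to0$ along which the plan is fixed and $\xi^\epsilon\to\xi$. Put $z=(t_S,\xi)$. Since no contour edge is vertical, the selected walls converge to the fences, and $\gamma^\epsilon$ converges uniformly to $\gamma(z)$. Conditions (a) and (b) hold.

Suppose a fence met the interior of $P_i+t_i$ for some $i\in A\cup B$. As in Lemma 2.1, it would do so in positive length. It would then contain an interior point off the contour. A fixed disc about that point lies in $P_i^\epsilon$ for all small $\epsilon$, so a wall would enter $P_i^\epsilon$. This is impossible, which proves (c). Finally, each $o_i+t_i$, $i\in A\cup B$, is off $\gamma(z)$, so its parity is preserved in the limit. This proves (d). ■

If $d=0$, then $A$ is nonempty and no point is odd, so $X_A$ is empty. From now on we assume $d\ge1$.

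## 3 Projection.

Fix a plan. We write the projection of $X_A$ onto the interface as a union of *prisms*, which are systems $Mz\le b$ of $2d$ inequalities. Both the number of prisms and the number of different matrices $M$ must be small.

### 3.1 Prisms.

We need the following version of vertical decomposition.

**Lemma 3.1** *Let $\mathcal G$ be a set of affine functions on $\mathbf R^d$. In time $(d|\mathcal G|+2)^{O(d)}$ one can write $Q=\{z: u(z)\ge0\text{ for all }u\in\mathcal G\}$ as a union of prisms. Each system $(M,b)$ is obtained from a sequence of $2d$ members of $\mathcal G\cup\{0\}$ by a rule that depends only on that sequence. The matrix $M$ depends only on the linear parts of the sequence.*

**Proof:** Let $c_u$ be the coefficient of $z_d$ in $u$. Choose $g\in\mathcal G$ with $c_g>0$, or put $g=0$ if there is none. Likewise choose $g'$ with $c_{g'}<0$, or put $g'=0$ if there is none. Define

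$$\hat u=\begin{cases}u-(c_u/c_g)\,g&\text{if }c_u>0,\\ u-(c_u/c_{g'})\,g'&\text{if }c_u<0,\\ u&\text{if }c_u=0.\end{cases}$$

The functions $\hat u$ do not involve $z_d$. We claim that

$$Q=\bigcup_{g,g'}\{z: g(z)\ge0,\ g'(z)\ge0,\ \hat u(z)\ge0\text{ for all }u\in\mathcal G\}.$$

Each set on the right lies in $Q$, because $u$ is $\hat u$ plus a nonnegative multiple of $g$ or $g'$. Conversely, given $z\in Q$, choose $g$ and $g'$ to minimize $u(z)/|c_u|$ in their sign classes. Then every $\hat u(z)\ge0$.

For each choice, record $g\ge0$ and $g'\ge0$, and recurse on the functions $\hat u$ in dimension $d-1$. In dimension zero, output the recorded system if all remaining constants are nonnegative. There are at most $(|\mathcal G|+1)^{2d}$ branches.

Along a branch, each recorded function arises from one original function by reductions that use only the functions recorded earlier. All multipliers are determined by linear parts. This gives the last two assertions. ■

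### 3.2 Clusters.

A *basis* for a set $A$ of parts is a set $\beta$ of $2|A|$ constraints whose coefficients on $t_A$ form a nonsingular matrix. Join two parts of $A$ if some member of $\beta$ involves both. The connected components of this graph are the *clusters* of $\beta$.

**Lemma 3.2** *A cluster $K$ is involved in exactly $2|K|$ members of $\beta$. At most $|K|+1$ of them are container constraints.*

**Proof:** Every member involves exactly one cluster. The rows for $K$ are independent and supported on $2|K|$ columns, so there are at most $2|K|$ of them. There are $2|A|$ rows in all, which forces equality. Connectivity requires at least $|K|-1$ rows involving two parts, and these are not container constraints. ■

### 3.3 Projection Algorithm.

For every basis $\beta\subseteq H_A$ for $A$, do the following.

1. Set the members of $\beta$ to zero and solve for $t_A=\tau_\beta(z)$.
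2. Substitute $\tau_\beta(z)$ for $t_A$ in all members of $H_A$. List the faces of the resulting functions on $\mathbf R^d$, with a sample point in each.
3. Keep a face if its sample point $z$ satisfies $(\tau_\beta(z),z)\in X_A$.
4. Apply Lemma 3.1 to the closure of each kept face. This closure is defined by the substituted functions with the signs of the face, where both $u$ and $-u$ are used if the sign is zero. Label each resulting prism with $\beta$.

Finally, sort the systems $(M,b)$ lexicographically and keep one copy of each, with its label.

**Lemma 3.3** *The algorithm takes time $O^*((mN)^k)$. The union of its prisms is the projection of $X_A$ onto $z$. Every point $z$ of a prism labeled $\beta$ satisfies $(\tau_\beta(z),z)\in X_A$.*

**Proof:** The map $z\mapsto(\tau_\beta(z),z)$ sends each face in Step 2 into a single face of $H_A$. By Lemma 2.1, it sends every kept face, and its closure, into $X_A$.

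Conversely, suppose $z$ is in the projection. The fiber of $X_A$ over $z$ is a nonempty compact union of faces in $\mathbf R^{2|A|}$. By Section 1.3.3 it contains $\tau_\beta(z)$ for some basis $\beta$. For that basis, the face containing $z$ is kept.

We use the estimate

$$\binom{kx}{r}\le\frac{k^r}{r!}\,x^r\le e^kx^r.\tag{2}$$

Since $|H_A|=O(kmN)$ and $2|A|\le k$, there are $2^{O(k)}(mN)^k$ sets to try as bases. For each basis there are $N^{O(d)}$ faces. They can be listed in time $N^{O(d)}$ by inserting the functions one at a time and solving linear programs in $d+1$ variables. The other steps also cost $N^{O(d)}=O^*(1)$ per basis. Sorting adds a factor $N^{O(1)}$. ■

When $n$ is large, removing duplicates shortens the list considerably. The reason is that a prism depends on only a few clusters.

**Lemma 3.4** *The output contains $O^*(m^k(kmN)^{k/2})$ prisms, and they have $O^*((kmN)^{k/2})$ different matrices.*

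**Proof:** A prism labeled $\beta$ is determined by $2d$ substituted functions. These come from a sequence $\sigma$ of signed members of $H_A\cup\{0\}$. There are $N^{O(d)}=O^*(1)$ such sequences.

The members of $\sigma$ involve at most $4d$ parts of $A$, and hence at most $4d$ clusters. Let $\beta'$ consist of the members of $\beta$ that involve these clusters. On a cluster, $\tau_\beta$ is determined by that cluster's own equations, and the linear part of $\tau_\beta$ is determined by their linear parts. By Lemma 3.1:

- $(M,b)$ is determined by $\sigma$ and $\beta'$;
- $M$ is determined by $\sigma$ and the set of linear parts of $\beta'$.

Let $\beta'$ have $r$ container constraints and $s$ other constraints. Lemma 3.2 gives

$$r+s\le k,\qquad r\le k/2+4d.$$

Since $1\le km\le N$, it follows that

$$N^r(km)^s\le N^r(km)^{k-r}\le N^{4d}(kmN)^{k/2}.\tag{3}$$

By Lemma 2.1 and (2), there are at most $2^{O(k)}N^r(km)^s$ choices for the set of linear parts of $\beta'$. For $\beta'$ itself there are at most

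$$2^{O(k)}(mN)^r(km^2)^s\le2^{O(k)}m^kN^r(km)^s$$

choices. Apply (3) and sum over the $O(k^2)$ pairs $r,s$. ■

## 4 Matching.

It remains to find a prism for $A$ that meets a prism for $B$. Once the two matrices are fixed, this is a dominance problem. Inequalities between vectors are coordinatewise.

### 4.1 Dominance.

**Lemma 4.1** (Bentley's method [5]) *Let $\mathcal P,\mathcal P'$ be lists with $L\ge2$ points of $\mathbf R^D$ in total, where $D\ge1$. The set of pairs $(p,p')$ with $p\le p'$ can be written as a union of products $\mathcal P_j\times\mathcal P'_j$ of nonempty sublists. The running time and $\sum_j(|\mathcal P_j|+|\mathcal P'_j|)$ are both $L(2\log L)^{O(D)}$.*

**Proof:** Sort by the last coordinate, breaking ties so that points of $\mathcal P$ come first. Split the order in the middle and recurse on each half. Also recurse, in dimension $D-1$, on the points of $\mathcal P$ in the lower half and the points of $\mathcal P'$ in the upper half. Stop if either list is empty, and in dimension zero output the product of the two lists. Each point takes part in $(2\log L)^{O(D)}$ calls. ■

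### 4.2 Intersecting Two Families of Prisms.

**Lemma 4.2** *Suppose we are given $L$ bounded prisms in two nonempty families, one with common matrix $M$ and the other with common matrix $M'$. In time $L(2\log L)^{O(d)}$ we can find a point that lies in a prism of each family, or report that there is none.*

**Proof:** Stack $M$ and $M'$ into a $4d\times d$ matrix $\bar M$. The intersection of two prisms is $\{z:\bar Mz\le(b,b')\}$. If it is nonempty, it has a vertex, at which some set $I$ of $d$ independent rows is tight.

Try all of the at most $2^{4d}$ sets $I$. The point at which the rows in $I$ are tight is $p(b)+p'(b')$, where

$$p(b)=\bar M_I^{-1}(b,0)_I,\qquad p'(b')=\bar M_I^{-1}(0,b')_I.$$

It lies in both prisms if and only if

$$\bar Mp(b)-(b,0)\ \le\ (0,b')-\bar Mp'(b').\tag{4}$$

The left side depends only on $b$ and the right side only on $b'$. Apply Lemma 4.1 with $D=4d$. ■

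## 5 Running Time, Generalization, and Conclusion.

### 5.1 Running Time of the Containment Algorithm.

**Theorem 5.1** *Translational containment of $k$ polygons with connected interiors and at most $m$ vertices each, in a polygonal container with $n$ vertices, can be solved deterministically on a real RAM in time*

$$2^{O(k)}\,(km^2N)^k\,N^{O(\sqrt k)},\qquad N=n+km.$$

*The algorithm returns one valid placement or reports infeasibility.*

**Proof:** For every plan, compute the prisms for $A$ and for $B$, and group each list by matrix. The prisms are bounded because $X_A$ and $X_B$ are compact. Apply Lemma 4.2 to every pair of groups, one from each list.

If a common point $z$ is found, the labels of the two prisms give $t_A$ and $t_B$ by Lemma 3.3. The resulting placement is valid by Lemma 2.2. Conversely, if a valid placement exists, Lemmas 2.3 and 3.3 show that some plan yields a common point.

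Suppose the two lists have $L_A$ and $L_B$ prisms, in $g_A$ and $g_B$ groups. The total input size over all calls to Lemma 4.2 is $g_BL_A+g_AL_B$. By Lemma 3.4 this is

$$O^*\!\left((kmN)^{k/2}\cdot m^k(kmN)^{k/2}\right)=O^*\!\left((km^2N)^k\right).$$

In each call $\log L=O(k\log N)$, so the factor $(2\log L)^{O(d)}$ is $N^{O(\sqrt k)}$. Projection costs $O^*((mN)^k)$, and there are $O^*(1)$ plans. ■

The expression in (1) is at least $(kmN)^{2k}/k^k=(km^2N)^kN^k$. Since $N\ge3k$, we have $2^{O(k)}=N^{O(k/\log k)}$. Theorem 5.1 therefore improves on (1) by a factor $N^{k-o(k)}$, whatever the relation between $m$ and $n$.

**Corollary 5.2** *If $k$ is constant and the edges of the parts and the container have a constant number of directions, the running time is $(m(m+n))^{k+O(\sqrt k)}$.*

**Proof:** For each plan, the constraints now have $O(1)$ linear parts, so $g_A,g_B=O(1)$. Matching then costs $O^*(L_A+L_B)$, and the bound of Lemma 3.3 dominates. ■

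### 5.2 Running Time for Few Parts.

When $m$ is small compared with $n$, clusters give an improvement without any separator.

**Theorem 5.3** *For every $k\ge2$, one can find a valid placement or report infeasibility in time $n^{k+1}(km\log n)^{O(k^2)}$.*

**Proof:** Use only the constraints of Section 1.3.2. If a valid placement exists, then by Section 1.3.3 some valid placement is the common zero of a basis for all $k$ parts. Suppose this basis has $q$ clusters and the largest has $a$ parts. Then $a+q-1\le k$.

Weight each cluster by its number of container constraints. By Lemma 3.2, each weight is at most $a+1$ and the total is at most $k+q$. Assign the clusters one at a time to the lighter of two groups. The group weights never differ by more than $a+1$, so each ends up at most

$$(k+q+a+1)/2\le k+1.$$

The algorithm tries every partition of the parts into two groups. For each group, it lists the valid placements that are common zeros of a basis for that group with at most $k+1$ container constraints. Only constraints within the group are used. There are $n^{k+1}(km)^{O(k)}$ candidates.

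Overlaps within a group are tested directly. To test containment of a part, locate its translation among the faces of its $O(mn)$ container constraints. Labeling these faces and building a slab structure takes $O((mn)^3\log mn)$ time per part, which is within the bound because $k\ge2$. A query takes $O(\log mn)$ time.

If one group is empty, we are done. Otherwise, consider parts $i,j$ in different groups. The values of $t_j-t_i$ for which they do not overlap form a closed union of faces of $O(m^2)$ affine functions in the plane. By Lemma 3.1, this set is a union of $m^{O(1)}$ prisms, each with four inequalities.

Try all $m^{O(k^2)}$ ways to choose one prism for each of the at most $k^2/4$ such pairs. Every chosen inequality has the form $\nu\cdot t_j\le b+\nu\cdot t_i$, with one group on each side. Finding a compatible pair of listed placements is thus a dominance problem in at most $k^2$ dimensions. Lemma 4.1 gives the stated time. ■

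### 5.3 Generalizing the Algorithm to Find Minimal Enclosures.

**Theorem 5.4** *For $k$ translating polygons with connected interiors and at most $m$ vertices each, the following axis-parallel enclosures can be found exactly on a real RAM in time $2^{O(k)}(k^2m^3)^{k+O(\sqrt k)}$: a minimum area rectangle, a smallest square, and a shortest strip of given height $h_0>0$ (if one exists).*

**Proof:** In the original coordinates, let the enclosure be $[0,w]\times[0,h]$. Let $W$ be the sum of all widths and heights of the parts, plus $h_0$ in the strip case. Empty horizontal and vertical slabs in a layout can be closed up, so some optimum has $w,h\le W$. In all three cases we minimize $wh$ over $0\le w,h\le W$. For the square we add $w=h$, and for the strip we add $h=h_0$.

Take a frame containing $[0,W]^2$. Append $w,h$ to the interface, and add the restrictions on them to condition (a). Each part now has four container constraints, affine in its translation and in $w,h$. Sections 2 and 3 apply unchanged with $n=4$. It remains to minimize $wh$ over the intersections of a prism for $A$ with a prism for $B$.

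The sets $\{w,h\ge0: wh\ge\alpha\}$ are convex. Hence the minimum of $wh$ over a polytope on which $w,h\ge0$ is attained at a vertex. It therefore suffices to minimize over the points $p(b)+p'(b')$ that satisfy (4).

Lemma 4.1 supplies these pairs as a union of products. Within one product every sum is feasible, and in particular has $w,h\ge0$. Project its points $p(b)$ and $p'(b')$ onto the $(w,h)$-plane, take the two convex hulls, and form their Minkowski sum. The minimum of $wh$ over this polygon is at a vertex, and every vertex comes from a pair in the product. A product with $\ell$ listed points is handled in $O(\ell\log\ell)$ time. The bound of Theorem 5.1 thus holds with $N=km+4$. ■

### 5.4 Conclusion.

The number of components of the solution space does not govern the cost of finding one layout. For connected parts, constant $k$ and $m=n$, the exponent of $n$ falls from $4k$ to $3k+O(\sqrt k)$. For parts of constant complexity it falls from $2k$ to $k+1$. Section 1.2 gives evidence that an exponent linear in $k$ is necessary. The best coefficient remains open, as does the extension of Theorem 5.1 to disconnected parts.
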